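\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\one}{\mathbf 1}
\newcommand{\NR}{\mathrm{NR}}
\newcommand{\AR}{\mathrm{AR}}
\newcommand{\Rg}{\mathrm R}
\newcommand{\ms}{\mu_*}
\newcommand{\FR}{\textsc{FairRehearsal}}
\title{A Universal Reduction for Nash and $p$-Mean Welfare\\ in Stochastic Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Nash regret and $p$-mean regret judge a bandit algorithm by how well it treats every round. Existing guarantees are specific to a reward model, and rest on uniform sampling or on convex geometry. Sarkar, Pandey and Ray Chowdhury gave a reduction to optimistic algorithms for linear bandits and conjectured that it extends to non-linear rewards. We prove that a reduction exists for \emph{every} class of non-negative mean rewards and \emph{every} base algorithm. Our meta-algorithm, \FR, finds safe exploratory arms by running the base algorithm offline on pure noise. It needs no knowledge of the model, the regret rate, the horizon or $p$. With sub-Gaussian rewards, it turns average regret $\sqrt{C/T}$ into Nash regret $O(\sqrt{C\log C/T})$. For $p<0$ it gives $p$-mean regret $\sqrt{C^{\max\{1+|p|/2,\,|p|\}}/T}$, up to powers of $\log C$. We prove matching lower bounds in the worst case over models, up to a constant factor for Nash regret, and we settle the same question for nonparametric rates and for Bernoulli rewards. Applications include Nash regret bounds for logistic bandits and the minimax exponents of $p$-mean regret for Lipschitz and Mat\'ern kernel bandits.
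\end{abstract}

\section{Introduction}

A bandit algorithm with small average regret may still give some rounds no expected reward at all. When rounds are people, such as patients in a trial, later gains do not compensate those who came first. \emph{Nash regret} \citep{barman} addresses this by replacing the arithmetic mean of the per-round expected rewards with their geometric mean. The \emph{$p$-mean regret} \citep{krishna} uses a power mean, which gives more weight to the worst-served rounds as $p$ decreases.

These objectives have been studied one model at a time. For $k$ unrelated arms, the minimax rate for $p<0$ is $\widetilde\Theta(\sqrt{k^{\max\{1,|p|\}}/T})$ \citep{price}. For linear bandits, \citet{sawarni} and then \citet{source} protect the early rounds with a John ellipsoid and an optimal design. The latter obtain Nash regret $O(d\log T/\sqrt T)$. They present their method as a reduction to optimistic linear bandit algorithms, and conjecture that it extends to non-linear models such as logistic bandits.

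Behind that conjecture is a question that does not refer to any model. \emph{If a bandit problem can be learned at a given rate, how fast can it be learned fairly?} An abstract class of rewards has no ellipsoid, no design and no useful uniform distribution. It is not clear how to give even the first round a polynomial share of the optimal reward. We answer the question as follows.

(i) We give a meta-algorithm, \FR, that wraps any bandit algorithm for any class of non-negative mean rewards. Its Nash regret is within a logarithmic factor of the average regret bound of the wrapped algorithm (Theorem~\ref{thm:nash}). This proves the conjectured extension, with no linearity, optimism or confidence sets.

(ii) The same run controls $p$-mean regret for all $p\le1$ and all horizons, at a polynomial price (Theorem~\ref{thm:pmean}). In particular, every learnable class is learnable for every fixed $p$.

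(iii) We show that these prices are optimal (Theorem~\ref{thm:lower}). The lower bounds hold against all policies, including those designed for the hard class. Table~\ref{tab:price} summarizes the result.

(iv) Given the regret bound of the base algorithm, the wrapper attains the minimax exponents for Lipschitz and Mat\'ern kernel bandits for every $p\le 1$. It also recovers the optimal $k$-armed rate (Corollary~\ref{cor:smooth}).

Appendix~\ref{app:related} discusses related work and the ideas that we borrow.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
Rewards & Complexity $\kappa$ & $0<p\le1$ & $p=0$ & $-2\le p<0$ & $p\le-2$\\
\midrule
Sub-Gaussian & $Nr(N)^2$ & $\Theta(1)$ & $\Theta(\log\kappa)$ & $\widetilde\Theta(\kappa^{|p|/2})$ & $\widetilde\Theta(\kappa^{|p|-1})$\\
Bernoulli & $Nr(N)$ & $\Theta(1)$ & $\Theta(\log\kappa)$ & $\widetilde\Theta(\kappa^{|p|})$ & $\widetilde\Theta(\kappa^{|p|})$\\
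\bottomrule
\end{tabular}
\caption{Suppose that $N$ rounds suffice for average regret $r(N)$. Each entry is the worst-case factor by which the number of rounds must grow to obtain $p$-mean regret $O(r(N))$. Tildes hide only powers of $\log\kappa$.}
\label{tab:price}
\end{table}

\section{Problem Statement}

Let $\cX$ be an arbitrary measurable set of arms. An instance has a measurable mean function $\mu:\cX\to[0,1]$, with $\ms=\sup_x\mu(x)$. In round $t$ the learner pulls $x_t$ and sees a fresh reward with mean $\mu(x_t)$, drawn from a law that depends only on the arm. We consider two reward models.
\begin{itemize}
\item[(G)] The reward of $x$ is $\mu(x)+\xi$, where $\E e^{\zeta\xi}\le e^{\zeta^2/2}$ for all $\zeta$. All such noise laws are allowed.
\item[(B)] The reward of $x$ is Bernoulli with mean $\mu(x)$.
\end{itemize}
The ex-ante reward of round $t$ is $m_t=\E[\mu(x_t)]$. For $p\le1$, the $p$-mean regret is
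\[
\Rg^p_T=\ms-\Big(\frac1T\sum_{t=1}^Tm_t^p\Big)^{1/p}\quad(p\ne0),\qquad
\Rg^0_T=\NR_T=\ms-\Big(\prod_{t=1}^Tm_t\Big)^{1/T}.
\]
The average regret is $\AR_T=\Rg^1_T$, and $\Rg^p_T\ge\AR_T$ by the power mean inequality.

A \emph{rate} is a non-increasing function $r$ on the positive integers such that $r(n)\ge n^{-1/2}$ and $nr(n)$ is non-decreasing. It is \emph{regular} if $nr(n)^2$ is non-decreasing. For example, $\sqrt{C/n}$ with $C\ge1$ is regular, and so is $n^{-a}$ with $0<a\le1/2$. Our only assumption is that the problem can be learned.

\begin{assumption}\label{ass}
The mean function belongs to a class $\cF$. For each horizon $n$ we have a base algorithm $\cA_n$ whose average regret after $n$ rounds is at most $r(n)$, on every instance of the reward model with mean function in $\cF$. Here $r$ is a rate.
\end{assumption}

\textbf{Notations.} We set $\kappa(N)=Nr(N)^2$ in model (G) and $\kappa(N)=Nr(N)$ in model (B). For $p<0$ we write $q=-p$. The letter $c$ denotes positive universal constants, and $c_p$ denotes constants that depend only on $p$. Both may change from line to line.

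\section{Our Algorithm: FairRehearsal}

Algorithm~\ref{alg} works in epochs of sizes $n=1,2,4,\dots$. Epoch $n$ interleaves three streams of $n$ pulls each. The \emph{base} stream runs $\cA_n$. The \emph{probe} stream selects an arm $w_n$. The \emph{anchor} stream repeats the arm $w_{n/2}$ selected in the previous epoch. The order is random, so every round is an anchor pull with probability $1/3$.

\begin{algorithm}[h]
\caption{\FR\ (Meta-algorithm)}\label{alg}
\textbf{Input:} Base algorithms $(\cA_n)$ and thresholds $b(n)$, by default $b(n)=n^{-1/2}$.
\begin{algorithmic}[1]
\STATE Draw $w_{1/2}$ from the distribution returned by \textsc{Rehearse}$(1)$.
\FOR{$n=1,2,4,\dots$}
\STATE \emph{Base stream:} run $\cA_n$ from scratch, and let $\bar y_n$ be its average observed reward.
\STATE \emph{Anchor stream:} pull $w_{n/2}$, $n$ times.
\IF{$n=1$ or $\bar y_{n/2}\le4b(n/2)$}
\STATE \emph{Probe stream:} run \textsc{Tournament}$(n)$, and let $w_n$ be its winner.
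\ELSE
\STATE \emph{Probe stream:} let $w_n$ be the arm of a uniformly random pull of the previous base stream, and pull it $n$ times.
\ENDIF
\STATE Execute the streams in $n$ blocks of three rounds. Each block takes the next pull of each stream, in uniformly random order.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Rehearsal (Exploration without Geometry)}

The subroutine \textsc{Rehearse}$(n)$ makes no real pulls. It draws an integer $i\ge0$ with probability $\frac1{(i+1)(i+2)}$ and simulates $\cA_{2^in}$ on fake rewards. The fake rewards are independent standard Gaussians in model (G) and zeros in model (B). It returns the empirical distribution $\lambda$ of the $2^in$ arms that the simulation requests.

An algorithm that has seen no signal must keep looking wherever a signal could be. We show that $\lambda$ therefore does the work of an optimal design, for every $\mu\in\cF$ that the simulated horizon suffices to learn.

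\subsection{Tournament (Growing the Reward Floor)}

The subroutine \textsc{Tournament}$(n)$ obtains $\lambda$ from a fresh call to \textsc{Rehearse}$(n)$. It independently draws $h\ge0$ with probability $\frac1{(h+1)(h+2)}$ and sets $\ell=\min\{2^h,n\}$. It then samples $\ell$ contestants independently from $\lambda$, pulls each $n/\ell$ times, and returns one with the largest empirical mean.

Tournaments are skipped when the previous base stream earned a detectably positive reward. This decision is made afresh in each epoch, so no union bound over time is needed.

\begin{remark}
If the horizon $T$ is known, rehearsal lengths can be capped at $2T$, since the proofs use no longer ones. The overhead is then $O(T\log T)$ simulated steps of the base algorithm.
\end{remark}

\section{Theoretical Results}

The first two theorems hold under Assumption~\ref{ass} for any thresholds with $n^{-1/2}\le b(n)\le r(n)$. This includes the default, which does not depend on $r$.

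\begin{theorem}[Nash regret of \FR]\label{thm:nash}
In both reward models, $\NR_T\le c\,r(T)\log(eT)$ for every $T$. If $r$ is regular, then for all positive integers $N$ and $T$,
\[
T\ge N\log(e\kappa(N))\quad\Longrightarrow\quad \NR_T\le c\,r(N).
\]
\end{theorem}

\begin{theorem}[$p$-mean regret of \FR]\label{thm:pmean}
Let $r$ be regular, and define
\[
\Gamma_p(\kappa)=
\begin{cases}
1,&0<p\le1,\\
\kappa^{\max\{q/2,\,q-1\}}\log^{5q+1}(e\kappa),&p<0,\ \text{model (G)},\\
\kappa^{q},&p<0,\ \text{model (B)}.
\end{cases}
\]
Then $\Rg^p_T\le c_p\,r(N)$ whenever $T\ge N\,\Gamma_p(\kappa(N))$.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $p\le0$ and a reward model, and define
\[
\underline\Gamma_p(\kappa)=
\begin{cases}
\log\kappa,&p=0,\\
\max\{(\kappa/\log\kappa)^{q/2},\,\kappa^{q-1}\},&p<0,\ \text{model (G)},\\
(\kappa/\log\kappa)^q,&p<0,\ \text{model (B)}.
\end{cases}
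\]
Let $r$ be any regular rate. Let $N$ be such that $r(N)\le1$ and $\kappa(N)$ exceeds a universal constant. Then there is a class on finitely many arms that satisfies Assumption~\ref{ass} with rate $r$ and has the following property. For every $T$ with $N\le T\le c_pN\,\underline\Gamma_p(\kappa(N))$, every policy has $\Rg^p_T\ge r(N)/2$ on some instance.
\end{theorem}

\textbf{The universal price of fairness.} Take model (G) and $r(n)=\sqrt{C/n}$, with $C$ and $T$ large. The worst-case minimax regret over all classes with this rate is
\[
\Theta\Big(\sqrt{\tfrac{C\log C}{T}}\Big)\ \ (p=0),\qquad
\widetilde\Theta\Big(\sqrt{\tfrac{C^{1+q/2}}{T}}\Big)\ \ (-2\le p<0),\qquad
\widetilde\Theta\Big(\sqrt{\tfrac{C^{q}}{T}}\Big)\ \ (p\le-2).
\]
No factor of $\log T$ appears. Thus a $T^{-1/2}$ rate survives every fixed level of fairness, in every sub-Gaussian model. For $r(n)=n^{-a}$ with $a<1/2$, the worst-case Nash regret is $\Theta((\log T/T)^a)$. For $p<0$ the exponent $a$ becomes $a/(1+(1-2a)\max\{q/2,q-1\})$.

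\textbf{Fair learnability.} Suppose that the minimax average regret $\rho(n)$ of a class tends to zero. Then $\max\{n^{-1/2},\,2\sup_m\rho(m)\min(1,\sqrt{m/n})\}$ is a valid regular rate that also tends to zero. So, for each fixed $p$, minimax $p$-mean regret vanishes if and only if minimax average regret does.

\subsection{Instantiating the Reduction}

\textbf{Logistic bandits.} Suppose that the means are a logistic function of $\langle x,\theta\rangle$, with $x,\theta\in\mathbb R^d$ of bounded norm. \citet{abeille} obtain cumulative regret $\widetilde O(d\sqrt n+\varkappa d^2)$, where $1/\varkappa$ is the smallest slope of the link over the admissible arms and parameters. Theorem~\ref{thm:nash} gives $\NR_T=\widetilde O(d/\sqrt T+\varkappa d^2/T)$. This is the case that \citet{source} name in their conjecture.

\textbf{Linear bandits.} A base algorithm with rate $O(d/\sqrt n)$, such as that of \citet{gopalan}, gives $\NR_T=O(d\sqrt{\log(ed)/T})$. This removes the factor $\log T$ from the bound of \citet{source}, and no ellipsoid or design has to be computed.

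\textbf{Classes with local peaks.} The price is lower when a class contains a localized copy of each of its peaks.

\begin{theorem}\label{thm:peak}
Consider model (G) under Assumption~\ref{ass}, with $r$ regular and $b=r$. Suppose that there is $\gamma\in(0,1]$ such that, for every $\mu\in\cF$, some $g\in\cF$ satisfies
\[
\gamma\ms\le\sup g\le\ms\qquad\text{and}\qquad\{g>0\}\subseteq\{\mu\ge\ms/2\}.
\]
Then for $p<0$ we have $\Rg^p_T\le c_{p,\gamma}\,r(N)$ whenever $T\ge N\kappa(N)^{\max\{0,\,q-1\}}\log^{5q+1}(e\kappa(N))$.
\end{theorem}

\begin{corollary}\label{cor:smooth}
Consider model (G), and fix $p\le1$, $D\ge1$ and $\nu>1/2$. For the functions $[0,1]^D\to[0,1]$ in the unit ball of the Mat\'ern-$\nu$ reproducing kernel Hilbert space, the minimax $p$-mean regret is, up to powers of $\log T$,
\[
T^{-\nu/(2\nu+D\max\{1,\,-p\})}.
\]
The same formula with $\nu=1$ holds for $1$-Lipschitz functions. For $k$ unrelated arms, \FR\ has $\Rg^p_T\le\sqrt{k^{\max\{1,-p\}}/T}$ up to powers of $\log k$.
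\end{corollary}

\section{Proof Techniques}

We outline the argument for model (G). Let $n_*$ be the horizon at which the base algorithm first guarantees a large fraction of $\ms$, and put $K=n_*\ms^2$.

\begin{lemma}[Informal; a rehearsal is a design]
With probability at least $1/2$, a rehearsal of length $n_*$ returns $\lambda$ with $\E_\lambda[\mu^2]\ge\ms^2/K$.
\end{lemma}

If this failed, the base algorithm would often be unable to tell $\mu$ from pure noise, and it would earn too little on $\mu$. The conclusion has the form of the Kiefer--Wolfowitz inequality, with $K$ in place of the dimension. Since $0\le\mu\le\ms$, it implies $\E_\lambda[\mu]\ge\ms/K$. This floor is enough for Nash regret.

\begin{lemma}[Informal; the floor grows]
For $n\le n_*$, the anchor $w_n$ has expected reward at least $\ms\max\{1,\ms\sqrt n\}/K$, up to logarithmic factors.
\end{lemma}

The second moment of $\mu$ under $\lambda$ has two possible sources. If it comes from rewards below the detection level $n^{-1/2}$, then such rewards are frequent and a random arm is already good. If it comes from larger rewards, then a tournament of the right size finds one often enough.

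\textit{Proof Sketch (Theorems~\ref{thm:nash} and~\ref{thm:pmean}).} After $O(n_*)$ rounds every round receives at least $\ms/6$, and there $p$-mean regret is comparable to average regret. An earlier epoch with $s=n\ms^2\ge1$ adds about $\ms^{-2}K^qs^{1-q/2}$ to $\sum_t(\ms/m_t)^q$. This is largest at $s=K$ when $q<2$ and at $s=1$ when $q>2$, which explains the transition at $p=-2$.

\textit{Proof Sketch (Theorem~\ref{thm:lower}).} We hide one good arm among many, and add arms with small rewards that slowly reveal its name. Those arms make the class learnable at rate $r$. Until they have been read, no policy earns much more than they pay.

Complete proofs are in Appendices~\ref{app:nash}--\ref{app:cor}.

\section{Conclusion}

Per-round fairness requires no structure beyond learnability and non-negative means. One wrapper converts any average regret guarantee into Nash and $p$-mean guarantees, at the best price that is possible in general. This optimality is in the worst case over models, and a particular model can be easier. For instance, for compact linear action sets and $p<-2$, the generic bound is weaker than the bound of \citet{source}. We also leave open the exact powers of $\log\kappa$ for $p<0$.

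\appendix
\section{Related Works}\label{app:related}

\paragraph{Works on Nash and $p$-mean regret.} The $k$-armed problem was developed by \citet{barman}, \citet{krishna} and \citet{welfarist}, and the linear problem by \citet{sawarni} and \citet{source}. The reduction in the last paper is the closest predecessor of ours. It requires bounds on the confidence widths and on the per-round regret of a linear bandit algorithm. We take from \citet{price} the device of pairing exploratory pulls with an anchor in random order. The term $\kappa^{q-1}$ in Theorem~\ref{thm:lower} is their $k$-armed lower bound, which we reprove for completeness. \citet{ghosh} studies a trajectory-wise variant of Nash regret that we do not treat.

\paragraph{Works on general reward classes.} \citet{hanneke} and \citet{chen} characterize learnability through distributions that put mass on near-optimal arms. The idea of running a learner on fake rewards appears in this line of work. The mass guaranteed there can be exponentially small in the sample complexity. We extract a second moment, which is polynomially large, and non-negativity converts it into reward. Arms that reveal the name of the best arm go back at least to \citet{amin}. Tournaments on random subsets of doubling size are used by \citet{katz}, and replaying a random past action is the conversion used by \citet{bubeck}.

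\section{Nash Regret Analysis for \FR}\label{app:nash}

If $\ms<24r(N)$, the desired bounds hold because regret is at most $\ms$. For the first claim of Theorem~\ref{thm:nash}, read $N=T$. We therefore assume $\ms\ge24r(N)$.

Let $n_*$ be the smallest power of two with $r(n_*)\le\ms/24$. Since $r(1)\ge1$, we have $n_*\ge2$. Also $r(n_*/2)>\ms/24\ge r(N)$, so $n_*/2<N$. The monotonicity of $nr(n)$, and of $nr(n)^2$ for regular rates, gives
\begin{equation}\label{eq:nstar}
n_*\ms\le48Nr(N),\qquad\text{and, if $r$ is regular,}\qquad n_*\ms^2\le1152Nr(N)^2 .
\end{equation}
Put $K=n_*\ms^2$ in model (G) and $K=n_*\ms$ in model (B). Then $1\le K\le n_*$, and $K\le1152\kappa(N)$ for regular rates. We set $r(n)=r(1)$ for $n<1$.

We use the following standard change of measure.

\begin{lemma}\label{lem:com}
Run one policy with standard Gaussian noise up to a bounded stopping time. Let $P$ and $Q$ be the laws of the history under mean functions $f$ and $f'$, and let $V=\sum_t(f(x_t)-f'(x_t))^2$. If $V\le v$ on an event $E$, then $P(E)^2\le e^vQ(E)$.
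\end{lemma}
\begin{proof}
Under $Q$, the likelihood ratio is $dP/dQ=e^{M-V/2}$, where $M=\sum_t(f-f')(x_t)\xi_t$. The exponential martingale gives $\E_Q[e^{2M-2V}]=1$. By Cauchy--Schwarz,
\[
P(E)^2=\big(\E_Q[e^{M-V}\cdot e^{V/2}\one_E]\big)^2\le\E_Q[e^V\one_E]\le e^vQ(E).\qedhere
\]
\end{proof}

\subsection{Rehearsal Analysis}

\begin{lemma}[A rehearsal is a design]\label{lem:design}
Let $\lambda$ come from a rehearsal of length $n_*$. With probability at least $1/2$, we have $\E_\lambda[\mu^2]\ge1/n_*$ in model (G), and $\E_\lambda[\mu]\ge1/(2n_*)$ in model (B).
\end{lemma}
\begin{proof}
Let $P_0$ be the law of the rehearsal. Let $P_\mu$ be the law of a real run of $\cA_{n_*}$ on $\mu$, with standard Gaussian noise in model (G). Write $\bar\mu=n_*^{-1}\sum_t\mu(x_t)$. Markov's inequality gives
\begin{equation}\label{eq:markov}
P_\mu(\bar\mu\le\ms/2)\le2r(n_*)/\ms\le1/12 .
\end{equation}

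In model (G), let $E=\{\sum_t\mu(x_t)^2<1\}$. On $E$, Cauchy--Schwarz gives $\bar\mu\le n_*^{-1/2}\le r(n_*)\le\ms/2$. Lemma~\ref{lem:com} and~\eqref{eq:markov} yield $P_0(E)^2\le e/12<1/4$.

In model (B), let $E=\{\sum_t\mu(x_t)<1/2\}$. Again $\bar\mu\le\ms/2$ on $E$. Restricting to histories whose rewards are all zero,
\[
\tfrac1{12}\ge P_\mu(E)\ge\E_0\Big[\one_E\prod_t(1-\mu(x_t))\Big]\ge\tfrac12P_0(E).\qedhere
\]
\end{proof}

The conclusion concerns only the rehearsal and the function $\mu$. It therefore applies whatever the actual noise law is.

\subsection{Tournament Analysis}

Fix $\lambda$ and the budget $n$. For a power of two $\ell\le n$, let $G_\ell$ be the expected mean reward of the winner among $\ell$ contestants. Thus $G_1=\E_\lambda[\mu]$. Write
\[
\pi(v)=\lambda(\mu\ge v),\qquad s=n\ms^2,\qquad L=\log(e+s).
\]

\begin{lemma}\label{lem:contest}
If $v>0$ and $8\ell\log\ell\le nv^2$, then $G_\ell\ge\frac v4\min\{1,\ell\pi(v)\}$.
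\end{lemma}
\begin{proof}
Condition on the contestants. Their empirical errors $e_1,\dots,e_\ell$ are centered and $\sqrt{\ell/n}$-sub-Gaussian, so $\E\max_je_j\le\sqrt{2\ell\log\ell/n}\le v/2$. If contestant $j_0$ has mean at least $v$, then the winner has mean at least $v+e_{j_0}-\max_je_j$. The expectation of this is at least $v/2$. Such a contestant is present with probability $1-(1-\pi(v))^\ell\ge\frac12\min\{1,\ell\pi(v)\}$. In all other cases the winner has non-negative mean.
\end{proof}

\begin{lemma}\label{lem:second}
Let $G=\max\{G_\ell:\ell\le\max(1,s)\}$ and $u=\min\{\ms,\sqrt{8L/n}\}$. Then
\[
G\ge\min\Big\{\frac u4,\ \frac{\E_\lambda[\mu^2]}{17u}\Big\}.
\]
\end{lemma}
\begin{proof}
If $u=\ms$, then $\E_\lambda[\mu^2]\le uG_1$ and we are done. So assume $u^2=8L/n$ and $G<u/4$.

For $v\in[u,\ms]$, let $\ell$ be the largest power of two that is at most $v^2/u^2$. Then $\ell\le s\le n$ and $8\ell\log\ell\le8Lv^2/u^2=nv^2$. Lemma~\ref{lem:contest} gives $G\ge\frac v4\min\{1,v^2\pi(v)/(2u^2)\}$. Since $G<v/4$, it follows that $\pi(v)\le8Gu^2/v^3$. Hence
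\[
\E_\lambda[\mu^2]=\E_\lambda[\min(\mu,u)^2]+\int_u^{\ms}2v\,\pi(v)\,dv\le uG_1+16Gu\le17Gu.\qedhere
\]
\end{proof}

\subsection{Anchor Analysis}

Let $g_n$ be the expected mean reward of the winner of \textsc{Tournament}$(n)$.

\begin{lemma}[Switching]\label{lem:switch}
For every epoch $n$, the arm $w_n$ and each pull of the probe stream have expected mean reward at least $\ms-7r(n/2)$. For $n\ge2$ we also have $\E[\mu(w_n)]\ge\min\{b(n/2),\,g_n/2\}$.
\end{lemma}
\begin{proof}
The first claim is trivial for $n=1$. For $n\ge2$, put $m=n/2$. Let $\bar\mu$ and $\bar y$ be the average mean reward and the average observed reward of the base stream of epoch $m$. The noise terms are martingale differences with conditional variance at most $1$, so $\E|\bar y-\bar\mu|\le m^{-1/2}\le b(m)\le r(m)$.

Let $O=\{\bar y\le4b(m)\}$ be the event that a tournament is held. On $O$ we have $\ms\le(\ms-\bar\mu)+|\bar\mu-\bar y|+4b(m)$. Taking expectations gives $\ms\Pp(O)\le6r(m)$. The expected gap of $w_n$, or of a probe pull, is at most $\ms\Pp(O)+\E[\ms-\bar\mu]\le7r(m)$.

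The randomness of the tournament is independent of $O$. So if $\Pp(O)\ge1/2$, then $\E[\mu(w_n)]\ge g_n/2$. Otherwise
\[
\E[\mu(w_n)]\ge\E[\bar\mu\one_{O^c}]\ge4b(m)\Pp(O^c)-\E|\bar y-\bar\mu|\ge b(m).\qedhere
\]
\end{proof}

\begin{lemma}[Early anchors]\label{lem:floor}
Let $n=2^{-i}n_*\ge1$ with $i\ge0$, and put $\omega_i=\log(eK)+i$. Then
\[
\frac{\E[\mu(w_n)]}{\ms}\ge
\begin{cases}
c\,\sqrt{\max\{1,2^{-i}K\}}\big/(K\omega_i^5),&\text{model (G)},\\[2pt]
c\big/(K(i+1)^2),&\text{model (B)}.
\end{cases}
\]
\end{lemma}
\begin{proof}
With probability at least $\frac1{2(i+1)(i+2)}$, the rehearsal has length $n_*$ and satisfies Lemma~\ref{lem:design}. Call such a rehearsal good.

Consider model (G), where $s=2^{-i}K$. The number $u$ of Lemma~\ref{lem:second} satisfies $u^2\ge1/n_*$. After a good rehearsal, therefore,
\[
G\ge\frac1{17un_*}\ge\frac{\ms}{17K}\sqrt{\frac{\max\{1,s\}}{8L}}.
\]
The tournament picks a size attaining $G$ with probability at least $(2+\log_2\max\{1,s\})^{-2}$. The quantities $i+2$, $L$ and $2+\log_2\max\{1,s\}$ are all $O(\omega_i)$. So $g_n$ obeys the claimed bound. The threshold does too, because $s\le K$ and $K\ge1$ give
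\[
b(n/2)\ge n^{-1/2}=\ms/\sqrt s\ge\ms\sqrt{\max\{1,s\}}/K .
\]

In model (B), the tournament picks $\ell=1$ with probability at least $1/2$. Hence $g_n\ge c/(n_*(i+1)^2)$. Also $b(n/2)\ge1/n_*$, and $1/n_*=\ms/K$.

In both models, Lemma~\ref{lem:switch} completes the proof for $n\ge2$. For $n=1$ we have $\E[\mu(w_1)]=g_1$.
\end{proof}

\subsection{Nash Regret of \FR\ (Proof of Theorem~\ref{thm:nash})}

For $z\in(0,1]$, let $\phi_0(z)=-\log z$ and $\phi_p(z)=(1-z^p)/p$ for $p\ne0$. Define the cost of the early epochs by
\[
H_p=\sum_{n\le n_*}n\,\phi_p\Big(\frac{\E[\mu(w_n)]}{3\ms}\Big).
\]
Here and below, sums over $n$ run over powers of two.

\begin{lemma}[Decomposition]\label{lem:decomp}
For every $p\le1$,
\[
\Rg^p_T\le\frac{c_p}T\sum_{n\le T}nr(n)+\frac{9\ms H_p}T .
\]
Consequently, if $r$ is regular, $\Gamma\ge1$, $H_p\le c_p\ms^{-2}Nr(N)^2\Gamma$ and $T\ge N\Gamma$, then $\Rg_T^p\le c_pr(N)$.
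\end{lemma}
\begin{proof}
The function $\phi_p$ is non-negative and decreasing. It satisfies $\phi_p(z)\ge1-z$ on $(0,1]$ and $\phi_p(z)\le6^{1-p}(1-z)$ on $[1/6,1]$. Its value at the $p$-mean of a sequence is the average of its values on that sequence. Hence
\[
\Rg^p_T\le\frac{\ms}T\sum_{t\le T}\phi_p(m_t/\ms).
\]
A round of epoch $n$ has $m_t\ge\E[\mu(w_{n/2})]/3$. The arms $w_{1/2}$ and $w_1$ have the same law, and epoch $n$ has $3n$ rounds. So the epochs $n\le2n_*$ contribute at most $9H_p$ to the sum.

In epochs $n\ge4n_*$, Lemma~\ref{lem:switch} gives $m_t\ge(\ms-7r(n_*))/3\ge\ms/6$. These epochs contribute at most $6^{1-p}\AR_T$ to the regret. Every epoch that has begun by time $T$ has $n\le T$. Adding up the three streams and using $r(n/2)\le2r(n)$,
\[
T\cdot\AR_T\le\sum_{n\le T}n\big(r(n)+7r(n/2)+7r(n/4)\big)\le43\sum_{n\le T}nr(n).
\]
This proves the first claim.

For a regular rate, $nr(n)\le r(T)\sqrt{nT}$ when $n\le T$. So the first term is at most $c_pr(T)\le c_pr(N)$. Under the stated conditions, the second term is at most $c_pr(N)^2/\ms\le c_pr(N)$.
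\end{proof}

In both models, Lemma~\ref{lem:floor} gives
\[
H_0\le n_*\sum_{i\ge0}2^{-i}\log(cK\omega_i^5)\le c\,n_*\log(eK).
\]
For a general rate, take $N=T$. Then $K\le n_*<2T$, and $n_*\ms\le48Tr(T)$ by~\eqref{eq:nstar}. Also $\sum_{n\le T}nr(n)\le Tr(T)\log_2(2T)$. Lemma~\ref{lem:decomp} yields $\NR_T\le c\,r(T)\log(eT)$.

For a regular rate, \eqref{eq:nstar} gives $H_0\le c\,\ms^{-2}Nr(N)^2\log(e\kappa(N))$. The second part of Lemma~\ref{lem:decomp} finishes the proof.\qed

\section{$p$-mean Regret Analysis for \FR}\label{app:pmean}

\subsection{General Classes (Proof of Theorem~\ref{thm:pmean})}

By \eqref{eq:nstar} and Lemma~\ref{lem:decomp}, it suffices to show $H_p\le c_pn_*\Gamma_p(K)$.

For $p>0$ we have $\phi_p\le1/p$, so $H_p\le2n_*/p$.

For $p<0$ we use $\phi_p(z)\le z^{-q}/q$ and Lemma~\ref{lem:floor}. In model (B),
\[
H_p\le c_pn_*K^q\sum_{i\ge0}2^{-i}(i+1)^{2q}\le c_pn_*K^q .
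\]
In model (G), write $s_i=2^{-i}K$. Then
\[
H_p\le c_pn_*K^{q-1}\sum_{i\ge0}s_i\max\{1,s_i\}^{-q/2}\,\omega_i^{5q}.
\]
There are at most $\log_2(2K)$ terms with $s_i>1$, and each is at most $c_pK^{\max\{1-q/2,\,0\}}\log^{5q}(eK)$. The remaining terms have geometrically decreasing weights $s_i\le1$, and they sum to at most $c_p\log^{5q}(eK)$. Hence $H_p\le c_pn_*K^{\max\{q/2,\,q-1\}}\log^{5q+1}(eK)$.\qed

\subsection{Classes with Local Peaks (Proof of Theorem~\ref{thm:peak})}

Constants in this proof may depend on $\gamma$. We may assume $\gamma\ms\ge24r(N)$. Let $g$ be as in the statement, let $n_\dagger\ge n_*$ be the value of $n_*$ for $g$, and put $K_\dagger=n_\dagger\ms^2$. Applying \eqref{eq:nstar} to $g$ gives $K_\dagger\le c\,\kappa(N)$.

Apply Lemma~\ref{lem:design} to $g$. With probability at least $1/2$, a rehearsal of length $n_\dagger$ satisfies
\[
1/n_\dagger\le\E_\lambda[g^2]\le\ms^2\,\lambda(\mu\ge\ms/2),
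\]
so that $\pi(\ms/2)\ge1/K_\dagger$.

Fix an epoch $n=2^{-i}n_\dagger\le n_*$. Put $s=s_i=2^{-i}K_\dagger$ and $\omega_i=\log(eK_\dagger)+i$. Apply Lemma~\ref{lem:contest} with $v=\ms/2$ and with the largest power of two $\ell\le\max\{1,s/(32L)\}$. Since $\ell\le K_\dagger$, this gives $G_\ell\ge\ms\ell/(8K_\dagger)$. Accounting for the random choices of $i$ and $h$ as in Lemma~\ref{lem:floor},
\[
g_n\ge c\,\ms\max\{1,s_i\}/(K_\dagger\omega_i^5).
\]
Moreover $b(n/2)=r(n/2)>\ms/24$. By Lemma~\ref{lem:switch}, $\E[\mu(w_n)]$ obeys the same bound as $g_n$. Summing as above,
\[
H_p\le c_p\ms^{-2}K_\dagger^q\sum_{i\ge0}s_i\max\{1,s_i\}^{-q}\omega_i^{5q}\le c_p\ms^{-2}K_\dagger^{\max\{1,q\}}\log^{5q+1}(eK_\dagger).
\]
Lemma~\ref{lem:decomp} completes the proof.\qed

\section{Lower Bounds (Proof of Theorem~\ref{thm:lower})}\label{app:lower}

In model (G), the hard instances have standard Gaussian noise. The base algorithms that we give work for all sub-Gaussian noise.

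\begin{lemma}[A slow start forces regret]\label{lem:slow}
Suppose that $\ms=\Delta$ and $\frac1n\sum_{t\le n}m_t\le a\Delta$, where $a\le1/2$ and $n\le T$. Then $\NR_T\ge\Delta/2$ if $T\le n\log_2(1/a)$, and $\Rg_T^{-q}\ge\Delta/2$ if $T\le n(2a)^{-q}$.
\end{lemma}
\begin{proof}
By the AM--GM inequality on the first $n$ rounds, the geometric mean is at most $\Delta a^{n/T}$. By Jensen's inequality, $\sum_{t\le n}m_t^{-q}\ge n(a\Delta)^{-q}$. So the $(-q)$-mean is at most $a\Delta(T/n)^{1/q}$.
\end{proof}

\begin{lemma}[Disjoint peaks]\label{lem:bumps}
Let $k$ mean functions have disjoint supports and supremum $\Delta$, and let the noise be standard Gaussian. For every policy and every $t\le n$, the average of $m_t$ over the $k$ instances is at most $\Delta(2+n\Delta^2)/k$.
\end{lemma}
\begin{proof}
Let $P_i$ be the law of the first $n$ rounds under instance $i$, and let $P_0$ be the law under zero means. Since $\int(\sqrt{dP_i}-\sqrt{dP_0})^2\le\mathrm{KL}(P_0\|P_i)$, every event satisfies $P_i(E)\le2P_0(E)+2\,\mathrm{KL}(P_0\|P_i)$. Apply this to the disjoint events that $x_t$ lies in the $i$th support, and use $\sum_i\mathrm{KL}(P_0\|P_i)\le n\Delta^2/2$.
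\end{proof}

From now on, $\Delta=r(N)$ and $\kappa=\kappa(N)$ is large. Note that $N\ge\kappa$. All our instances have $\ms=\Delta$, so every algorithm has average regret at most $r(n)$ for $n\le N$. For $n\ge N$, it suffices to give an algorithm with cumulative regret at most $\sqrt{\kappa n}$ in model (G), or at most $\kappa$ in model (B).

\textbf{The signal class.} Let $J=\lceil\kappa^3\rceil$ and $\eta\in(0,1/4]$. There are $J$ \emph{needle} arms, and one \emph{signal} arm for each $\chi\in\{-1,1\}^J$. In instance $i$, needle $i$ has mean $\Delta$, the other needles have mean zero, and signal $\chi$ has mean $\eta\Delta\one\{\chi_i=1\}$. If $N_i$ counts the pulls of needle $i$ in the first $n$ rounds, then instance $i$ satisfies
\begin{equation}\label{eq:signal}
\frac1n\sum_{t\le n}m_t\le\Delta\Big(\eta+\frac{\E_i[N_i]}n\Big).
\end{equation}

\subsection{Sub-Gaussian Rewards}

Take the signal class with $\eta=\sqrt{A\log\kappa/\kappa}$ and $A=2^{15}$.

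\textit{The class has rate $r$.} For horizon $n$, pull uniformly random signals $\chi^{(t)}$ and observe rewards $y_t$. At each power of two $m\le n$, compute $Z_j=\sum_{t\le m}\chi^{(t)}_jy_t$ for every $j$. As soon as some $Z_j$ is at least $z_m=\sqrt{8m\log(Jn/m)}$, commit to that needle.

In instance $i$, the summands of $Z_j$ have mean $\eta\Delta/2$ if $j=i$ and mean zero otherwise. After centering they are independent and $\sqrt2$-sub-Gaussian. A deviation of $z_m$ in a given direction thus has probability at most $(m/(Jn))^2$. Also $z_m\le z_n$.

Let $m_0$ be the least power of two with $m_0\le n$ and $m_0\eta\Delta/4\ge z_{m_0}$. If there is none, the regret is at most $n\Delta\le8z_n/\eta$. Otherwise $m_0\ge2$, and minimality gives $m_0\Delta\le8z_n/\eta$. By a union bound, the algorithm commits correctly by time $m_0$ except with probability at most $3(m_0/n)^2$. Its cumulative regret is therefore at most
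\[
4m_0\Delta\le32\sqrt{8n\log J}/\eta\le\sqrt{\kappa n},
\]
where we used $\log J\le4\log\kappa$.

\textit{Every policy starts slowly.} Put $n=\lfloor N/A\rfloor$ and $u=\lceil\Delta^{-2}\rceil$. Let $P_0$ be the law under zero means. Stop at time $n$ or at the $u$th pull of needle $i$, whichever comes first. Up to this time the squared means of instance $i$ sum to at most $n\eta^2\Delta^2+u\Delta^2\le\log\kappa+2$. Lemma~\ref{lem:com} gives
\[
P_i(N_i\ge u)^2\le e^2\kappa\,P_0(N_i\ge u).
\]
Since $\sum_iP_0(N_i\ge u)\le n/u\le\kappa$, some $i$ has $P_0(N_i\ge u)\le\kappa^{-2}$. For this $i$,
\[
\frac{\E_i[N_i]}n\le\frac un+\frac e{\sqrt\kappa}\le\frac{4A}\kappa+\frac e{\sqrt\kappa}\le\eta .
\]
By~\eqref{eq:signal}, Lemma~\ref{lem:slow} applies with $a=2\eta$. This gives the factors $\log\kappa$ and $(\kappa/\log\kappa)^{q/2}$.

\textit{The factor $\kappa^{q-1}$.} When this factor is the larger one, use $k=\lfloor\kappa/1600\rfloor$ needles and no signals. With means in $[0,1]$, MOSS has cumulative regret at most $\min\{n,\,39\sqrt{kn}+k\}\le40\sqrt{kn}$ \citep[Theorem~9.1]{ls}. So the class has rate $r$. Take $n=\lceil\Delta^{-2}\rceil$, which lies in $[N/\kappa,N]$. By Lemma~\ref{lem:bumps}, some instance satisfies Lemma~\ref{lem:slow} with $a=4/k$. Its regret is at least $\Delta/2$ for $N\le T\le(N/\kappa)(k/8)^q$.

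\subsection{Bernoulli Rewards}

Take the signal class with $\eta=16\log\kappa/\kappa$.

\textit{The class has rate $r$.} Pull uniformly random signals. After a reward of one on signal $\chi$, discard every needle $j$ with $\chi_j=-1$. Commit when one needle remains. The correct needle is never discarded, and each reward of one discards each wrong needle with probability $1/2$. The expected number of such rewards needed is at most $\sum_{t\ge0}\min\{1,J2^{-t}\}\le\log_2J+3$. Each takes $2/(\eta\Delta)$ pulls in expectation. The cumulative regret is thus at most $2(\log_2J+3)/\eta\le\kappa$.

\textit{Every policy starts slowly.} Put $n=\lfloor N/32\rfloor$. Let $P_0$ be the law when all signals have mean $\eta\Delta$ and all needles have mean zero. Choose $i$ with $\E_0[N_i]\le n/J$. On histories of length at most $n$ in which needle $i$ has never paid, the likelihood ratio of $P_i$ to $P_0$ is at most $(1-\eta\Delta)^{-n}\le e^{2n\eta\Delta}\le\kappa$.

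Let $Y$ count the pulls of needle $i$ in the first $n$ rounds, up to and including the first one that pays. Summing over rounds gives $\E_i[Y]\le\kappa\,\E_0[N_i]$. The probability that the needle pays by time $n$ is $\Delta\E_i[Y]$. Hence
\[
\frac{\E_i[N_i]}n\le\frac{(1+n\Delta)\,\E_i[Y]}n\le\frac{(1+\kappa)\kappa}J\le\eta .
\]
Lemma~\ref{lem:slow} with $a=2\eta$ gives the factors $\log\kappa$ and $(\kappa/\log\kappa)^q$.\qed

\section{Applications (Proof of Corollary~\ref{cor:smooth})}\label{app:cor}

Constants in this section may depend on $\nu$, $D$ and the kernel parameters.

For $k$ arms, MOSS has rate $40\sqrt{k/n}$. Theorem~\ref{thm:peak} applies with $g$ equal to $\ms$ on one best arm and zero elsewhere. Together with Theorems~\ref{thm:nash} and~\ref{thm:pmean}, this proves the claim.

\textit{Base algorithms.} For Lipschitz functions, MOSS on a grid of mesh $n^{-1/(D+2)}$ has average regret $O(n^{-1/(D+2)})$. For the Mat\'ern class, average regret $\widetilde O(n^{-\nu/(2\nu+D)})$ is attainable \citep{li}. Both bounds are dominated by regular rates of the same order.

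\textit{Local peaks.} Both classes have the following two properties, with $\nu=1$ in the Lipschitz case.
\begin{enumerate}
\item Each $\mu\in\cF$ is at least $\ms/2$ on some cube of side $c\,\ms^{1/\nu}$ in $[0,1]^D$.
\item The interior of each cube of side $w$ in $[0,1]^D$ supports a member of $\cF$ with supremum $c\,w^\nu$. Smaller multiples of it also lie in $\cF$.
\end{enumerate}
For Lipschitz functions these are immediate. The Mat\'ern norm is equivalent to the Sobolev norm of order $\nu+D/2$, in which a smooth bump of unit height and width $w$ has norm $O(w^{-\nu})$ \citep{bull}. This gives the second property. For the first, fix $0<\beta<\min\{1,\nu\}$. The Gagliardo--Nirenberg interpolation inequality bounds the $\beta$-H\"older seminorm of $\mu$ by $c\,\|\mu\|_\infty^{1-\beta/\nu}\|\mu\|_{H^{\nu+D/2}}^{\beta/\nu}\le c\,\ms^{1-\beta/\nu}$. So $\mu$ drops by at most $\ms/2$ within distance $c\,\ms^{1/\nu}$ of a maximizer.

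\textit{Upper bound.} The two properties imply the hypothesis of Theorem~\ref{thm:peak}. For a target regret $\Delta$, take $N=\widetilde O(\Delta^{-2-D/\nu})$, so that $\kappa(N)=\widetilde O(\Delta^{-D/\nu})$. By Theorems~\ref{thm:nash}, \ref{thm:pmean} and~\ref{thm:peak}, the regret is $O(\Delta)$ once $T\ge\Delta^{-2-(D/\nu)\max\{1,-p\}}$, up to logarithmic factors.

\textit{Lower bound.} For small $\Delta$, the second property gives $k\asymp\Delta^{-D/\nu}$ functions of height $\Delta$ with disjoint supports, where $k\ge8$. If $T\le k/(4\Delta^2)$, Lemma~\ref{lem:bumps} with $n=T$ gives $\Rg_T^p\ge\AR_T\ge\Delta/2$ on some instance. For $p<-1$, Lemmas~\ref{lem:bumps} and~\ref{lem:slow} with $n=\lceil\Delta^{-2}\rceil$ give $\Rg_T^p\ge\Delta/2$ whenever $n\le T\le\Delta^{-2}(k/8)^q$. In each case we may take $\Delta\asymp T^{-\nu/(2\nu+D\max\{1,-p\})}$.\qed

\end{document}
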